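# Worst-case Time for Coordinate Descent to Identify Non-degenerate Zeros in L1-regularized Linear Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

Shrinking in the coordinate descent method CDN rests on a theorem of Yuan et al. (2010): if the iterates converge, then a variable whose optimal partial derivative lies strictly inside $(-1,1)$ eventually stays at zero. We remove the convergence assumption and bound the waiting time from both sides. We assume a convex loss with coordinate-wise Lipschitz derivatives, and curvature estimates within a factor $\rho$ of the Lipschitz constants. Let $n$ be the number of features, $\delta$ the distance of the optimal partial derivative from $\pm1$, and $\kappa$ a scaled bound on the objective value. For arbitrary update orders, $O(n\kappa^2(\delta^{-2}+\rho))$ passes suffice. For $\rho=2$ and a line search constant below $1/2$, this bound is tight in $n$, $\kappa$, and $\delta$ simultaneously, already for logistic regression and L2-loss SVMs run cyclically from zero. With random permutations, the worst-case expected time is $O(\rho\kappa^2\delta^{-2}\log n)$ and, under the same conditions, $\Omega(\kappa^2\delta^{-2})$. For logistic and L2 losses, the factor $\log n$ can be confined to a data-dependent additive term that is logarithmic in $1/\delta$.

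**Keywords:** L1 regularization, coordinate descent, active-set identification, random permutation, logistic regression, support vector machines

## 1. Introduction

Sparse linear classifiers are commonly trained by solving

$$\min_{w\in R^n}\quad f(w)\equiv\|w\|_1+L(w),\qquad L(w)=C\sum_{i=1}^l\xi(w;x_i,y_i),\tag{1}$$

where $(x_i,y_i)$ are the training data and $C>0$. Standard choices of $\xi$ are the logistic loss $\log(1+e^{-yw^Tx})$, the L2 loss $\max(1-yw^Tx,0)^2$, and the least-square loss $(y-w^Tx)^2$.

Yuan et al. (2010) proposed for (1) the method CDN, which updates one variable at a time by a Newton direction and a line search. They accelerate it by permuting the variables at random and by shrinking, that is, by dropping variables that appear to have settled at zero. Their Theorem 1 motivates shrinking. It assumes that the iterates converge to an optimum $w^*$ and that $|\nabla_jL(w^*)|<1$. It concludes that from some iteration $K_j$ on, $w_j=0$ and $|\nabla_jL(w)|<1$. The theorem gives no estimate of $K_j$ and does not distinguish between update orders.

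In this paper, we obtain the same conclusion without assuming convergence, uniqueness of the solution, strong convexity, or an error bound, and we determine how large $K_j$ can be. Let $\delta=1-|\nabla_jL(w^*)|$. Under the assumptions of Section 3, with bounded curvature ratio $\rho\ge2$ and line search constant $\sigma<1/2$, the worst-case numbers of passes are as follows.

| Order of updates | Upper bound | Lower bound |
|---|---|---|
| Cyclic | $O(n\kappa^2/\delta^2)$ | $\Omega(n\kappa^2/\delta^2)$ |
| Random permutations (expectation) | $O(\kappa^2\log(n)/\delta^2)$ | $\Omega(\kappa^2/\delta^2)$ |

The scale parameter $\kappa$ is defined in (10). Thus, random permutations reduce the dependence on the number of features from linear to at most logarithmic.

### 1.1 Basic Properties of (1)

Our upper bounds allow any convex, differentiable, and nonnegative $L$ for which there are constants $M_j>0$ with

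$$|\nabla_jL(w+ze_j)-\nabla_jL(w)|\le M_j|z|,\quad\forall w,z,j.\tag{2}$$

Let $M\equiv\max_jM_j$ and $D(w',w)\equiv L(w')-L(w)-\nabla L(w)^T(w'-w)\ge0$. Then

$$D(w+ze_j,w)\le\tfrac12M_jz^2\quad\text{and}\quad D(w',w)\le\tfrac12M\|w'-w\|_1^2.\tag{3}$$

The second bound follows from the first, because $D(\cdot,w)$ is convex and $w'$ is a convex combination of the points $w\pm\|w'-w\|_1e_j$. Applying a coordinate gradient step at $w'$ to the nonnegative function $D(\cdot,w)$ gives

$$\|\nabla L(w')-\nabla L(w)\|_\infty^2\le2MD(w',w).\tag{4}$$

Since $f\ge\|\cdot\|_1$, an optimum $w^*$ exists. Write $f^*=f(w^*)$ and $p^*=\nabla L(w^*)$. Optimality is equivalent to $|p_j^*|\le1$ and $p_j^*w_j^*=-|w_j^*|$ for all $j$. Hence

$$\Delta(w)\equiv f(w)-f^*=D(w,w^*)+\sum_{j=1}^n\big(|w_j|+p_j^*w_j\big),\tag{5}$$

and every term on the right is nonnegative. By (4) and (5), all optima have the same gradient. The margins $\delta_j\equiv1-|p_j^*|$ therefore depend only on the problem.

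### 1.2 Organization and Notation

Section 2 reviews earlier results, and Section 3 states the method and our assumptions. Sections 4 and 5 give the upper and lower bounds. Section 6 discusses their limits. Proofs are in the appendices.

We use $k$ for outer iterations (passes), $t$ for inner iterations, and $e_j$ for the $j$th unit vector. The norm $\|\cdot\|$ is Euclidean.

## 2. A Survey of Existing Results

### 2.1 Finite Identification

Finite identification goes back to Bertsekas (1976), and Hare and Lewis (2004) gave a general theory. Klopfenstein et al. (2020) proved it for cyclic proximal coordinate descent with general separable regularizers. Like Yuan et al. (2010), they assume that the iterates converge and give no bound on the time.

### 2.2 Bounds on the Identification Time

Under strong convexity, Nutini et al. (2019) and Nutini et al. (2022) bounded this time for proximal gradient and block coordinate methods, respectively. Their bounds are logarithmic in $1/\delta$ but proportional to a condition number. The losses in (1) are not strongly convex when $n>l$. Cristofari (2022) analyzed a two-coordinate method with line search under quadratic growth.

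Closest to our setting, Ndiaye et al. (2020) bounded the time at which a safe screening rule finds the zeros in terms of the convergence rate of the duality gap. We borrow from this line of work (Fercoq et al., 2015) the idea of bounding the gradient error by the square root of a gap. Combined with an $O(1/k)$ rate, this idea already suggests an upper bound proportional to $\delta^{-2}$. Our contributions are the sharp joint dependence on $n$, $\kappa$, and $\delta$ for the unmodified CDN iterates, and the bound for random permutations. We know of no earlier matching lower bound.

### 2.3 Cyclic Orders and Random Permutations

Rates of order $1/k$ for cyclic methods were proved by Beck and Tetruashvili (2013), Sun and Hong (2015), and Hong et al. (2017). Sun and Ye (2021) showed that the cyclic order can be much slower than random sampling on smooth quadratics. Lee and Wright (2019) showed that random permutations repair that example. Recently, Li and Sun (2026) obtained a dimension-free rate for random permutations on all smooth strongly convex functions. Their rate concerns function values and fixed gradient steps. Our argument is different and treats the non-smooth objective (1).

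## 3. The Method and Assumptions

The decrease predicted by linearizing the loss along the $j$th variable is the concave function

$$a_j(z;w)\equiv|w_j|-|w_j+z|-\nabla_jL(w)z.\tag{6}$$

Let $p=\nabla_jL(w)$, and let $H=H_j(w)>0$ be a curvature estimate. The Newton direction maximizes $a_j(z;w)-Hz^2/2$, so

$$d=\begin{cases}-(p+1)/H&\text{if }p+1<Hw_j,\\-(p-1)/H&\text{if }p-1>Hw_j,\\-w_j&\text{otherwise.}\end{cases}\tag{7}$$

In these three cases, $w_j+d$ is positive, negative, and zero, respectively. Algorithm 1 is CDN without shrinking. Its line search is due to Tseng and Yun (2009).

**Algorithm 1** CDN

1. Choose $w^1$ and $\sigma,\beta\in(0,1)$.
2. For $k=1,2,\ldots$, choose a permutation $\pi_k$ of $\{1,\ldots,n\}$ and set $w^{k,1}=w^k$.
   - For $t=1,\ldots,n$, let $j=\pi_k(t)$ and $w=w^{k,t}$. Compute $d$ by (7). Set $w^{k,t+1}=w+\lambda de_j$, where $\lambda$ is the largest of $1,\beta,\beta^2,\ldots$ such that
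   $$f(w)-f(w+\lambda de_j)\ge\sigma\lambda\,a_j(d;w).\tag{8}$$
   - Set $w^{k+1}=w^{k,n+1}$.

All iterates lie in the compact set $S\equiv\{w\mid f(w)\le f(w^1)\}$. We assume that for some $\rho\ge1$,

$$M_j/\rho\le H_j(w)\le M_j,\quad\forall w\in S,\ \forall j.\tag{9}$$

Conditions (2) and (9) correspond to those used in Appendix D of Yuan et al. (2010). They hold for all three losses once identically zero features are deleted.

- **Logistic loss.** Here $H_j=\nabla_{jj}^2L$, $M_j=\frac C4\sum_ix_{ij}^2$, and $\rho=\max_{w\in S,i}\cosh^2(w^Tx_i/2)$.
- **L2 loss.** Here $H_j$ is the larger of the generalized second derivative and a small constant $\epsilon\in(0,1/4]$. We take $M_j=\max(2C\sum_ix_{ij}^2,\epsilon)$, and $\rho=M/\epsilon$ is always valid.
- **Least-square loss.** Here $H_j=M_j=2C\sum_ix_{ij}^2$ and $\rho=1$.

Let $\kappa$ be any number satisfying

$$\kappa\ge\max\Big\{1,\ M(f^*-\inf L),\ \sqrt{M\Delta(w^1)}\Big\}.\tag{10}$$

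If $w^1=0$, the last term is redundant, because (3) and (5) give $\Delta(0)\le M\|w^*\|_1^2/2$, while $\|w^*\|_1\le f^*-\inf L$. In particular, $\kappa=\max\{1,Mf(0)\}$ is then valid and can be computed before training.

For $\delta\in(0,1]$, the *identification time* $K(\delta)$ is the smallest $K$ such that

$$w_j^{k,t}=0\quad\text{and}\quad|\nabla_jL(w^{k,t})|<1\qquad\text{for all }k\ge K,\text{ all }t,\text{ and all }j\text{ with }\delta_j\ge\delta.$$

Thus $K(\delta_j)$ is a valid $K_j$ in the theorem of Yuan et al. (2010).

## 4. Upper Bounds

In this section, $c$ denotes a constant depending only on $\sigma$ and $\beta$.

### 4.1 Arbitrary Orders

Appendix B establishes the following result.

**Theorem 1** *Assume (2), (9), and (10). For every sequence of permutations and every $\delta\in(0,1]$,*

$$K(\delta)\le c\,n\kappa^2\left(\frac1{\delta^2}+\rho\right).$$

The ratio $\rho$, which can be large, does not multiply $\delta^{-2}$. The line search compensates for a poor curvature estimate unless the direction crosses zero, and such crossings stop after an initial phase that does not depend on $\delta$.

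### 4.2 Random Permutations

The factor $n$ arises because many small steps can move the gradient far while hardly decreasing $f$. In a random order, the next variable is a fair sample of all unvisited variables. Its expected progress therefore controls the movement of the gradient over a whole block of later updates, and $O(\log n)$ blocks cover a pass. Appendix C turns this observation into a proof.

**Theorem 2** *Assume (2), (9), and (10), and let the permutations be independent and uniform. For every $\delta\in(0,1]$,*

$$\mathbb E\,K(\delta)\le c\rho\,\frac{\kappa^2}{\delta^2}\log(2n).\tag{11}$$

*If in addition*

$$M\big(L(w)-L(w^*)\big)^2\le\nu\,\Delta(w)\quad\text{for all }w\in S\text{ with }M\Delta(w)\le1,\tag{12}$$

*then*

$$\mathbb E\,K(\delta)\le c\rho\left(\frac{\kappa^2}{\delta^2}+\Big(\kappa^2+\nu\log\frac2\delta\Big)\log(2n)\right).\tag{13}$$

Appendix D verifies (12) for the three losses, with no rank condition on the data. For the L2 and least-square losses, we may take $\nu=16Mf^*+18$. For the logistic loss, we may take $\nu=8MC\max_{w\in S}\sum_ie^{-y_iw^Tx_i}+2$.

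## 5. Lower Bounds

The next theorem is proved in Appendices E and F.

**Theorem 3** *There are absolute constants $c',\kappa_0>0$ with the following property. Let $\sigma<1/2$, $n\ge3$, $\kappa\ge\kappa_0$, and $0<\delta\le1/4$. For each of the logistic, L2, and least-square losses, and for each statement below, there is a problem with $n$ features and at most 18 instances for which the statement holds with $w^1=0$. The problem satisfies (2), (9) with $\rho=2$, (10), and (12) with $\nu=250$.*

*(a) Under the cyclic order, $K(\delta)\ge c'n\kappa^2/\delta^2$.*

*(b) Under every sequence of permutations in which $\pi_1$ visits variable 1 before variable 2, $K(\delta)\ge c'\kappa^2/\delta^2$. Hence $\mathbb E\,K(\delta)\ge c'\kappa^2/(2\delta^2)$ under random permutations.*

The condition on $\sigma$ includes the value $0.01$ used by Yuan et al. (2010). In both examples, one fixed variable with margin at least $\delta$ is non-zero at the stated time, so the bounds apply to their $K_j$ as well.

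For least squares, an update projects the residual error onto a hyperplane. Projections onto slowly turning hyperplanes lose little length, a fact familiar from the Kaczmarz method (see, e.g., Oswald and Zhou, 2017). For part (a), we arrange the features on a narrow cone, so that a pass rotates the error and barely damps it. We use two cones with slightly different speeds of rotation. Their effects on a test variable cancel at first and reinforce each other only after about $n\kappa^2/\delta^2$ passes.

## 6. Discussions and Conclusions

For bounded $\rho\ge2$ and $\sigma<1/2$, the worst-case identification time of cyclic CDN is $\Theta(n\kappa^2/\delta^2)$. Under random permutations it is $\kappa^2/\delta^2$ up to a factor $O(\log n)$. If $\nu$ is also bounded (with the bound at least 250), it is $\Theta(\kappa^2/\delta^2)$ whenever $\delta^2\log(2/\delta)\log(2n)\le1$. These results give a worst-case reason for using random permutations together with shrinking.

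Our analysis does not cover variables with $\delta_j=0$, a bias term, or runs in which variables are actually removed. The hard problems depend on $\delta$, so they do not contradict the logarithmic bounds for well-conditioned problems. The quantities $\rho$ and $\nu$ can be large. We do not know whether the dependence on $\rho$ is optimal, or whether the logarithm in (11) is needed for general convex losses.

## Appendix A. Analysis of an Inner Iteration

Define

$$c_0\equiv\sigma(1-\sigma)\beta,\qquad c_1\equiv(1-\sigma)\beta^2/8,\qquad\phi_j(w)\equiv\max_z\big\{a_j(z;w)-\tfrac12M_jz^2\big\}\ge0.$$

Consider an update of variable $j$ at $w\in S$, and write $a(z)=a_j(z;w)$. By (3),

$$f(w)-f(w+ze_j)=a(z)-D(w+ze_j,w)\ge a(z)-\tfrac12M_jz^2.\tag{14}$$

Concavity gives $a(\lambda d)\ge\lambda a(d)$ for $\lambda\in[0,1]$. Together with (14) and the strong concavity of $a(z)-Hz^2/2$, this shows that

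$$a(d)\ge Hd^2,\qquad\text{and (8) holds whenever }\lambda M_jd^2\le2(1-\sigma)a(d).\tag{15}$$

We call the direction *crossing* if $w_j(w_j+d)<0$.

**Lemma 4** *Let $z=\lambda d$ be the accepted step and $r=f(w)-f(w+ze_j)$. Each of $\phi_j(w)$, $M_jz^2$, and $D(w+ze_j,w)$ is at most $\rho r/c_0$. If $d$ is not crossing, then $\phi_j(w)$ and $D(w+ze_j,w)$ are at most $r/c_0$.*

**Proof** Since $H\le M_j$, we have $\phi_j(w)\le a(d)$, so the case $d=0$ is immediate. Otherwise, (15) gives $\lambda\ge\min\{1,2\beta(1-\sigma)a(d)/(M_jd^2)\}$. Hence

$$r\ge\sigma\lambda a(d)\ge c_0\min\Big\{a(d),\frac{a(d)^2}{M_jd^2}\Big\}\ge\frac{c_0}\rho a(d).\tag{16}$$

Also $M_jz^2\le\rho\lambda Hd^2\le\rho\lambda a(d)\le\rho r/\sigma$. With (3), the first claim follows.

If $d$ is not crossing, then $a$ is linear between $0$ and $d$. Thus $D(w+ze_j,w)\le a(z)=\lambda a(d)\le r/\sigma$. The function $a(z)-M_jz^2/2$ is the sum of the concave functions $a(z)-Hz^2/2$ and $-(M_j-H)z^2/2$, which are maximized at $d$ and $0$. Its maximizer lies between these points, so

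$$\phi_j(w)=\max_{0\le s\le1}\big\{sa(d)-\tfrac12M_js^2d^2\big\}\le\min\Big\{a(d),\frac{a(d)^2}{2M_jd^2}\Big\}.$$

Now apply (16). ∎

**Lemma 5** *If $M\Delta(w^k)\le c_1\delta^2$, then $K(\delta)\le k+1$.*

**Proof** Let $\delta_j\ge\delta$. At every iterate $w$ from $w^k$ on, (4) and (5) give

$$|\nabla_jL(w)|\le1-\delta/2\quad\text{and}\quad M|w_j|\le c_1\delta.$$

So $|Hw_j-\nabla_jL(w)|<1$, and (7) gives $d=-w_j$. Moreover, $a(d)\ge\delta|w_j|/2$ and $M_jd^2\le c_1\delta|w_j|$. By (15), $\lambda=1$ is accepted. Every update of variable $j$ from iteration $k$ on therefore ends at zero. ∎

**Lemma 6** *If $M\Delta(w^k)\le c_1$, then no direction is crossing in iterations $k+1,k+2,\ldots$.*

**Proof** From $w^k$ on, $\|\nabla L(w)-p^*\|_\infty\le1/2$. By (7), crossing requires $|\nabla_jL(w)|>1$, and hence $|p_j^*|>1/2$. By symmetry, assume $p_j^*>1/2$, so that $p=\nabla_jL(w)>0$ at all these iterates.

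If $w_j\le0$, then (7) gives $w_j+d\le0$. The direction is not crossing, and the variable stays nonpositive. It remains to show that a positive $w_j$ becomes nonpositive in one update.

If $w_j>0$, then (5) gives $Mw_j\le c_1$, so $d\le-w_j$ by (7). Let $\lambda'$ be the smallest trial value with $\lambda'|d|\ge w_j$, and put $z'=\lambda'd$. Then $|z'|<w_j/\beta$. Optimality of $d$ gives $a(d)\ge a(-w_j)=(1+p)w_j$, so $a(z')\ge w_j$ by concavity. Consequently,

$$\tfrac12M_jz'^2\le\frac{c_1w_j}{2\beta^2}\le(1-\sigma)a(z').$$

By (14), the decrease at $z'$ is at least $\sigma a(z')\ge\sigma\lambda'a(d)$. The accepted $\lambda$ is thus at least $\lambda'$, and $w_j+\lambda d\le0$. ∎

## Appendix B. Proof of Theorem 1

Fix an outer iteration $k$, and write $u^t=w^{k,t+1}$ and $p^t=\nabla L(u^t)$ for $0\le t\le n$. The $t$th update has index $j_t$, step $z_t$, and decrease $r_t$. Put

$$\phi_t=\phi_{j_t}(u^{t-1}),\qquad r=\sum_tr_t,\qquad\Delta=\Delta(u^0),\qquad W=\kappa/M+\Delta.$$

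By (10), every $u$ with $f(u)\le f(u^0)$ satisfies $\|u\|_1\le W$. Define

$$Q\equiv\sum_{t=1}^n(p^n-p^{t-1})_{j_t}(u^n-w^*)_{j_t}.$$

In Lemma 7 and Appendix C, expectations within an iteration are conditional on all earlier iterations. For a given order, they can be omitted.

**Lemma 7** *Suppose that $\phi_t\le\Gamma r_t$ for all $t$, and that $\mathbb EQ\le\sqrt{\Gamma MV\,\mathbb Er}$ for a number $V\ge4W^2$. Then $\mathbb Er\ge\Delta^2/(6\Gamma MV)$.*

**Proof** Let $y=w^*-u^0$ and $a_t(\cdot)=a_{j_t}(\cdot\,;u^{t-1})$. Each variable is updated once, so convexity gives

$$\Delta-r\le(p^n)^T(u^n-w^*)+\|u^n\|_1-\|w^*\|_1=\sum_t\big(a_t(y_{j_t})-a_t(z_t)\big)+Q.$$

By (14), $a_t(z_t)\ge r_t$, and therefore $\Delta\le\sum_ta_t(y_{j_t})+Q$. For $s\in[0,1]$,

$$s\,a_t(y_{j_t})\le a_t(sy_{j_t})\le\phi_t+\tfrac12Ms^2y_{j_t}^2.$$

Summing and using $\|y\|^2\le4W^2\le V$, we obtain

$$s\Delta\le\Gamma\,\mathbb Er+\tfrac12s^2MV+s\sqrt{\Gamma MV\,\mathbb Er}\le\tfrac32\Gamma\,\mathbb Er+s^2MV.$$

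Take $s=\Delta/(2MV)$, which is at most one because $MW\ge1$ and $W\ge\Delta$. ∎

The scaled gaps $g_k\equiv M\Delta(w^k)$ are nonincreasing and at most $\kappa^2$. The next lemma is the standard variable drift argument (see, e.g., Johannsen, 2010).

**Lemma 8** *Let $0<a\le b$, and let $F$ be positive and nonincreasing on $[a,b]$. Suppose that the conditional expectation of $g_k-g_{k+1}$ is at least $1/F(g_k)$ whenever $a<g_k\le b$. Then the expected number of such $k$ is at most $aF(a)+\int_a^bF$.*

**Proof** Let $\Psi(g)=\int_0^{\min(g,b)}F(\max(s,a))\,ds$. The differences $\Psi(g_k)-\Psi(g_{k+1})$ are nonnegative and sum to at most $\Psi(b)$. If $a<g_k\le b$, the difference is at least $F(g_k)(g_k-g_{k+1})$, whose conditional expectation is at least one. ∎

Suppose that Lemma 7 applies with $V=NW^2$. Since $MW=\kappa+g_k$, we can use $F(g)=12\Gamma N(\kappa^2/g^2+1)$ and $b=\kappa^2$. For $a\le1$, this gives

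$$\mathbb E\,\#\{k\mid g_k>a\}\le36\,\Gamma N\kappa^2/a.\tag{17}$$

Now suppose that both $\phi_t$ and $D(u^t,u^{t-1})$ are at most $\Gamma r_t$ for all $t$. By (4),

$$Q\le2W\sum_t\sqrt{2M\Gamma r_t}\le\sqrt{\Gamma M\cdot8nW^2\cdot r},$$

so $N=8n$ is valid for every order.

By Lemma 4, we can always take $\Gamma=\rho/c_0$. Apply (17) with this value and $a=c_1$. After one further iteration, Lemmas 4 and 6 allow $\Gamma=1/c_0$. Apply (17) to the remaining iterations with $a=c_1\delta^2$. Lemma 5 then yields

$$K(\delta)\le3+\frac{288}{c_0c_1}\,n\kappa^2\big(\rho+\delta^{-2}\big).\qquad∎$$

## Appendix C. Proof of Theorem 2

We keep the notation of Appendix B and set $\Gamma=\rho/c_0$. Define

$$J\equiv\lfloor\log_2(n+1)\rfloor,\qquad\omega\equiv\max\{\|u\|_1-\|u^0\|_1\mid f(u)\le f(u^0)\}\in[0,W].$$

We first show that Lemma 7 applies with

$$V=768W^2+64J\omega^2.\tag{18}$$

**Choice of blocks.** For $0\le i<J$, let $\tau_i$ minimize $\mathbb Er_t$ over $2^i\le t<2^{i+1}$, and let $\tau_J=n+1$. These indices do not depend on the realized permutation. The blocks $B_i=\{\tau_i,\ldots,\tau_{i+1}-1\}$ partition $\{1,\ldots,n\}$ and satisfy $|B_i|\le3\cdot2^i$. Hence

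$$\sum_i|B_i|\,\mathbb Er_{\tau_i}\le3\,\mathbb Er.\tag{19}$$

**Movement of the gradient in a block.** Fix $i$, put $b=\tau_i-1$, and let

$$A_i\equiv\sum_{t\in B_i}\Big(\phi_{j_t}(u^b)+\tfrac12M_{j_t}z_t^2\Big).$$

For $t\in B_i$,

$$D(u^t,u^b)=f(u^t)-f(u^b)+\sum_{s=b+1}^ta_{j_s}(z_s;u^b)\le A_i.$$

By (4), $\|p^t-p^b\|_\infty\le\sqrt{2MA_i}$.

Given $j_1,\ldots,j_b$, the point $u^b$ is fixed, and each $j_t$ with $t>b$ is uniform on the unvisited variables. Therefore $\mathbb E\phi_{j_t}(u^b)=\mathbb E\phi_{\tau_i}\le\Gamma\,\mathbb Er_{\tau_i}$. Lemma 4 and (19) now give

$$\sum_i\mathbb EA_i\le4\Gamma\,\mathbb Er.\tag{20}$$

**Bound on $Q$.** For $t\in B_i$, passing through the block endpoints gives $\|p^n-p^{t-1}\|_\infty\le2\sum_{i'\ge i}\sqrt{2MA_{i'}}$. Exchanging the sums,

$$Q\le2\sum_i\sqrt{2MA_i}\,Y_i,\qquad Y_i\equiv\sum_{t<\tau_{i+1}}|u^n_{j_t}-w^*_{j_t}|.\tag{21}$$

Let $Z_i=\sum_{t<\tau_{i+1}}(|u^0_{j_t}|+|w^*_{j_t}|)$. Then

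$$Y_i\le Z_i+\|u^{\tau_{i+1}-1}\|_1-\|u^0\|_1\le Z_i+\omega.$$

We have $Z_i\le2W$ and $\mathbb EZ_i\le2W(\tau_{i+1}-1)/n$. Also, $\sum_i(\tau_{i+1}-1)\le n+2^{J+1}-4\le3n$. Thus $\sum_i\mathbb EZ_i^2\le12W^2$, and

$$\sum_i\mathbb EY_i^2\le24W^2+2J\omega^2.$$

The Cauchy–Schwarz inequality, (20), and (21) give $\mathbb EQ\le\sqrt{\Gamma MV\,\mathbb Er}$ with $V$ as in (18).

**Counting iterations.** Since $V\le832JW^2$, the bound (11) follows from (17) with $a=c_1\delta^2$ and Lemma 5.

Now assume (12). By (17), the expected number of iterations with $g_k>1$ is $O(\Gamma J\kappa^2)$. If $g_k\le1$, then $MW\le2\kappa$. Moreover, for $f(u)\le f(u^0)$,

$$\|u\|_1-\|u^0\|_1\le L(u^0)-L(u)\le2\sqrt{\nu\Delta/M},$$

so $M^2\omega^2\le4\nu g_k$. Lemma 8 applies on $[c_1\delta^2,1]$ with

$$F(g)=6\Gamma\big(3072\kappa^2/g^2+256J\nu/g\big).$$

Integrating and applying Lemma 5 proves (13). ∎

## Appendix D. Verification of (12)

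Let $w\in S$ with $M\Delta(w)\le1$, and put $\varphi(s)=L(w^*+s(w-w^*))$. The Cauchy–Schwarz inequality gives $(\varphi')^2\le N\varphi''$ almost everywhere on $[0,1]$, with the following constants.

- For the L2 and least-square losses, $(\varphi')^2\le2\varphi\varphi''$, so $N=2(f^*+1/M)$.
- For the logistic loss, $\ell(t)=\log(1+e^{-t})$ satisfies $(\ell')^2=e^{-t}\ell''$, so $N=C\max_{w\in S}\sum_ie^{-y_iw^Tx_i}$.

Write $D=D(w,w^*)=\int_0^1(1-s)\varphi''(s)\,ds$. Then

$$|\varphi(\tfrac12)-\varphi(0)|^2\le\tfrac N2\int_0^{1/2}\varphi''\le ND.$$

By convexity, $0\le\varphi(1)-2\varphi(\tfrac12)+\varphi(0)\le D$. Hence $|\varphi(1)-\varphi(0)|\le2\sqrt{ND}+D$. Since $D\le\Delta(w)\le1/M$, condition (12) holds with $\nu=8MN+2$.

## Appendix E. Proof of Theorem 3: Least-square Examples

Let $0<\delta\le1/2$. We construct problems $L(w)=\frac12\|b-Xw\|^2$ in which a test variable has margin $\delta$ and is non-zero at the required time. They have at most nine rows and satisfy

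$$M\le6,\qquad Mf^*\le3\kappa/4,\qquad\|r^*\|^2\le8,\quad\text{where }r^*\equiv b-Xw^*.\tag{22}$$

Because $H=M_j$ and $\sigma<1/2$, (15) shows that $\lambda=1$ is always accepted. Each update is then an exact coordinate minimization. The absolute constant $\kappa_0$ is taken large enough for the estimates below.

To obtain exactly $n$ features, we append columns with $1/2$ in the last row and zeros elsewhere. The last residual lies in $[-1,1]$ at the optimum and during the iterations considered, so these variables remain zero.

### E.1 Part (b)

Set $\theta=32\delta/\kappa\le1/10$ and $R=4\delta(1+\theta^2)/\theta$. Let

$$L(w)=\tfrac12\big(\theta(w_1-w_2)-w_3\big)^2+\tfrac12(w_1+w_2-R-1)^2+\tfrac12(w_3-1+\delta)^2.$$

With $e=\theta(w_1-w_2)$ and $v=w_1+w_2-R$,

$$\nabla_{1}L+1=v+\theta(e-w_3),\quad\nabla_{2}L+1=v-\theta(e-w_3),\quad\nabla_3L+1=2w_3-e+\delta.$$

Thus $(R/2,R/2,0)$ is optimal and $\delta_3=\delta$. We have $M=2$ and $f^*\le R+1\le\kappa/4+1$, so (22) holds.

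Variable 1 is visited before variable 2, and nothing moves before that visit. The visit produces $e=4\delta$ and $v=-4\theta\delta$. Let $k_0=\lfloor1/(12\theta^2)\rfloor$. We claim that from this point until the end of iteration $k_0$,

$$w\ge0,\qquad2\delta\le e\le6\delta,\qquad w_3\le3\delta,\qquad|v|\le6\theta\delta.$$

Assume these bounds before an update. An update of variable 3 sets $w_3=(e-\delta)/2\in[\delta/2,5\delta/2]$.

For $j\in\{1,2\}$, we have $|\nabla_jL+1|\le12\theta\delta<1$, so the second case of (7) does not occur. The variable stays nonnegative, and its step is $-s(\nabla_jL+1)$ for some $s\in[0,1]$. The new $v$ is a convex combination of the old $v$ and $\mp\theta(e-w_3)$, so its bound is preserved. Finally, $e$ changes by at most $12\theta^2\delta$ in such an update, and by at most $2\delta$ in $2k_0$ of them. This proves the claim.

Since $k_0\ge2$, we have $w_3>0$ at the end of iteration $k_0=\Omega(\kappa^2/\delta^2)$.

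### E.2 Projections Around a Cone

Let $m\ge126$ and $\alpha=2\pi/m$. For small $\theta>0$, put $\chi=\sqrt{1-\theta^2}$ and

$$q_j=(\theta\cos j\alpha,\ \theta\sin j\alpha,\ \chi),\qquad P_j=I-q_jq_j^T.$$

These are unit vectors with $q_0=q_m$, $\|q_j-q_{j-1}\|\le\theta\alpha$, and $q_{j-1}^Tq_j=1-\eta$, where $\eta=\theta^2(1-\cos\alpha)$.

**Lemma 9** *There is an absolute $\theta_0\in(0,1/10]$ such that the following holds for $\theta\le\theta_0$. The product $P_m\cdots P_1$ has a complex eigenvector $v$ with $q_m^Tv=0$, second component $1$, and norm $\sqrt2$. Its eigenvalue is $\Lambda=|\Lambda|e^{-\mathrm i\psi(\theta)}$, where $\psi$ is continuous and*

$$3\theta^2\le\psi(\theta)\le4\theta^2,\qquad1-10\theta^2/m\le|\Lambda|<1,\qquad|1-\Lambda|\ge2\theta^2.$$

**Proof** An orthonormal basis of $q_j^\perp$ is

$$(-\sin j\alpha,\ \cos j\alpha,\ 0),\qquad(-\chi\cos j\alpha,\ -\chi\sin j\alpha,\ \theta).$$

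In these bases, the map $P_j:q_{j-1}^\perp\to q_j^\perp$ has the same matrix for every $j$:

$$\begin{pmatrix}\cos\alpha&\chi\sin\alpha\\-\chi\sin\alpha&\cos\alpha+\eta\end{pmatrix}.$$

Its determinant is $1-\eta$, and one eigenvalue is

$$\mu=\cos\alpha+\eta/2+\mathrm i\sqrt{\chi^2\sin^2\alpha-\eta^2/4}.$$

Since $|\mu-\cos\alpha|=\chi\sin\alpha$, the two coordinates of the eigenvector have equal modulus. Scaling the first to one gives $v$, with $\Lambda=\mu^m=(\mu e^{-\mathrm i\alpha})^m$.

We have $|\Lambda|=(1-\eta)^{m/2}\ge1-\pi^2\theta^2/m$. Uniformly in $m$, the square root above equals $\sin\alpha\,(1-\theta^2/2+O(\theta^4))$. Hence

$$\mathrm{Re}(\mu e^{-\mathrm i\alpha})=1+O(\theta^2),\qquad\mathrm{Im}(\mu e^{-\mathrm i\alpha})=-\tfrac12\theta^2\sin\alpha\,(1+O(\theta^2)).$$

Therefore $\psi\equiv-m\arg(\mu e^{-\mathrm i\alpha})=\frac12\theta^2m\sin\alpha\,(1+O(\theta^2))$. Since $3.1\le\frac12m\sin\alpha\le\pi$, the bounds on $\psi$ hold for small $\theta_0$. Finally, $|1-\Lambda|\ge\sin\psi\ge2\theta^2$. ∎

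### E.3 Part (a)

For $n<506$, the example of Section E.1 suffices after decreasing $c'$. Otherwise, set

$$m=\lfloor(n-2)/4\rfloor,\qquad\theta=30000\,\delta/\kappa\le\theta_0,\qquad T=\lfloor m/(40\theta^2)\rfloor.$$

**Two speeds of rotation.** Let $\theta_1=\theta$. Since $\psi(\theta)-\psi(\theta/2)\ge2\theta^2\ge\pi/T$, there is $\theta_2\in[\theta/2,\theta]$ with $\psi(\theta_1)-\psi(\theta_2)=\pi/T$. For $h=1,2$, let $q_{h,j}$, $v_h$, and $\Lambda_h$ correspond to $\theta_h$. Lemma 9 gives $|\Lambda_h|\ge1-1/(4T)$, so $|\Lambda_h|^T\ge3/4$ and $|\Lambda_1-\Lambda_2|\le4/T$. Define

$$A_1=\delta e^{\mathrm iT\psi(\theta_1)},\qquad A_2=-A_1,\qquad G_k=\mathrm{Re}(A_1\Lambda_1^k+A_2\Lambda_2^k).$$

Then

$$|G_k|\le\min\{2\delta,\ 4k\delta/T\},\qquad G_T=\delta(|\Lambda_1|^T+|\Lambda_2|^T)\ge3\delta/2.\tag{23}$$

**The columns.** We work in $R^3\times R^3\times R^2\times R$, and unlisted entries are zero. The columns of $X$ come in the following order.

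1. For $h=1,2$ and, within each $h$, for $j=1,\ldots,m$, there is a *loading* column followed by a *main* column. The loading column has $-q_{h,j-1}$ in block $h$ and $(1,\gamma_t)$ in block 3, where $t=(h-1)m+j$. The main column has $q_{h,j}$ in block $h$.
2. A *clearing* column has $(1/2,1/2)$ in block 3.
3. The *test* column is $(0,1,0;\ 0,1,0;\ 0,0;\ 1)$.

The numbers $\gamma_t$ and the vector $b$ are chosen below. Let

$$r^*=\big(0,0,(1-\theta_1^2)^{-1/2};\ \ 0,0,(1-\theta_2^2)^{-1/2};\ \ 2,0;\ \ 1-\delta\big).$$

Its inner product is $1-\delta$ with the test column and $1$ with every loading, main, and clearing column. Call $\varepsilon=b-Xw-r^*$ the error. By (7), the step for a loading, main, or clearing column is the one that makes $\varepsilon$ orthogonal to that column, provided that the resulting weight is nonnegative.

We first study the run in which the test variable is held at zero.

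**The first iteration.** We choose the data so that this iteration gives every main variable a positive weight and ends with error $\mathrm{Re}(A_hv_h)$ in block $h$. Put $z=8\delta\alpha/\theta$ and $Z=2mz=32\pi\delta/\theta$.

For block 3, start from $s_{2m}=(10Z,10Z)$ and work backward. Define $\gamma_t$ and $s_{t-1}$ by

$$(1,\gamma_t)^Ts_t=z,\qquad s_{t-1}=s_t+z(1,\gamma_t).$$

By induction, $s_t\in[10Z,11Z]\times[8Z,10Z]$ and $\gamma_t\in[-2,0]$. In particular, $M\le6$.

For block $h$, omit the index $h$ and start from $u_m=\mathrm{Re}(A_hv_h)\perp q_m$. Define backward

$$y_j=\frac{z-q_{j-1}^Tu_j}{q_{j-1}^Tq_j},\qquad u_{j-1}=u_j+y_jq_j-zq_{j-1}.$$

Then $u_{j-1}\perp q_{j-1}$, so $u_{j-1}=P_{j-1}\big(u_j+y_j(q_j-q_{j-1})\big)$ and $\|u_{j-1}\|\le\|u_j\|+|y_j|\theta\alpha$. If $y_{j+1},\ldots,y_m\in[z/2,2z]$, it follows that

$$|q_{j-1}^Tu_j|\le\theta\alpha\|u_j\|\le\theta\alpha(\sqrt2\delta+4\pi\theta z)\le z/2.$$

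Since $q_{j-1}^Tq_j\in[3/4,1]$, induction gives $y_j\in[z/2,2z]$ for every $j$.

Set $b=r^*+(u_{1,0};\,u_{2,0};\,s_0;\,0)$, and follow the first iteration forward from $w^1=0$.

- A loading step of size $z$ changes $(u_{j-1};s_{t-1})$ to $(u_{j-1}+zq_{j-1};s_t)$. This is orthogonal to the loading column, so $z$ is the exact step.
- A main step of size $y_j$ then produces $u_j\perp q_j$, so it is also exact.
- The clearing step has size $20Z$ and makes the error in block 3 zero.

**Later iterations.** Whenever a loading column is visited, the error is zero in block 3 and orthogonal to $q_{h,j-1}$ in block $h$. Hence the loading and clearing variables never move again. As long as the main weights stay positive, the error in block $h$ after iteration $k+1$ is

$$\mathrm{Re}(A_h\Lambda_h^kv_h).\tag{24}$$

To check positivity, note that the step of main variable $(h,j)$ in iteration $k+2$ is $\mathrm{Re}(A_h\Lambda_h^k\zeta)$, where $\zeta=q_j^TP_{j-1}\cdots P_1v_h$. The vector $P_{j-1}\cdots P_1v_h$ is orthogonal to $q_{j-1}$, so $|\zeta|\le\sqrt2\theta_h\alpha$. Every partial sum of these steps has absolute value at most

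$$\frac{2\delta|\zeta|}{|1-\Lambda_h|}\le\frac{\sqrt2\,\delta\alpha}{\theta_h}\le\frac{3z}8.$$

The main weights therefore remain in $[z/8,3z]$, and (24) holds for all $k\ge0$.

The steps are summable and the error tends to zero. The weights thus converge to a point $w^*\ge0$ with residual $r^*$. This point satisfies the optimality conditions of the full problem, and the test variable has margin $\delta$. Moreover, $\|r^*\|^2\le8$ and

$$f^*\le4+(Z+3Z+20Z)\le4+\kappa/12,$$

so (22) holds.

**The test variable.** In iteration $k+1$ of this run, the test variable sees $-\nabla_jL=1-\delta+G_k\ge1-3\delta>-1$. The true CDN run agrees with this run until the first $k$ for which $G_k>\delta$. At that visit, the test variable becomes positive. By (23), such a $k$ exists and exceeds $T/4=\Omega(n\kappa^2/\delta^2)$.

## Appendix F. Proof of Theorem 3: Transfer to Classification Losses

Given $\delta\le1/4$, take either example of Appendix E with margin $2\delta$. Let $x_i^T$ be the $i$th row of $X$. For large $\gamma$, choose $p_i,q_i>0$ with $p_i^2+q_i^2=1$ and $p_i-q_i=b_i/\gamma$. Replace the row by two labeled instances.

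- For the L2 loss, use $(p_ix_i/\gamma,+1)$ and $(q_ix_i/\gamma,-1)$, with $C=\gamma^2/2$.
- For the logistic loss, use $(2p_ix_i/\gamma,+1)$ and $(2q_ix_i/\gamma,-1)$, with $C=\gamma^2$.

There are at most 18 instances, and the constants $M_j$ of Section 3 are unchanged.

Each pair contributes a convex function $\ell_i(w^Tx_i)$. Subtract a constant so that $\ell_i(0)=b_i^2/2$. This affects neither CDN nor the conditions to be checked. Direct differentiation gives $\ell_i'(0)=-b_i$ and $\ell_i''\le1$ wherever the latter exists. As $\gamma\to\infty$, $\ell_i''\to1$ uniformly on bounded intervals. Thus $\ell_i(t)\to\frac12(t-b_i)^2$, together with its first two derivatives, uniformly on bounded intervals.

The new objectives are convex and converge locally uniformly to a coercive function. Their level sets $S$ therefore lie in a common ball for large $\gamma$, and every limit point of their minimizers solves the least-square problem. The following statements hold for all sufficiently large $\gamma$.

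1. The test variable has margin at least $\delta$, because the optimal gradients converge.

2. Condition (10) holds with $w^1=0$. Indeed, $\inf\ell_i\to0$ and $\inf L\ge\sum_i\inf\ell_i$, so (22) gives $M(f^*-\inf L)\le\kappa$.

3. Uniformly on $S$, $H_j/M_j\to1$. Hence (9) holds with $\rho=2$. Since $\sigma<1/2$, we also have $M_j\le2(1-\sigma)H_j$, so (15) shows that $\lambda=1$ is always accepted.

4. Condition (12) holds with $\nu=250$. On $S$, we have $\ell_i''\ge1/2$, so $\|X(w-w^*)\|^2\le4D(w,w^*)$. By (22), the vector $(\ell_i'(x_i^Tw^*))_i$ has norm at most $3$. Thus $|L(w)-L(w^*)|\le6\sqrt{\Delta(w)}+\Delta(w)$, and $(6\sqrt6+1)^2<250$.

These four statements also hold for the least-square problem itself.

The direction (7) is continuous in $(w_j,p,H)$ for $H>0$. By statement 3, for any fixed finite sequence of permutations, the new iterates converge to the least-square iterates as $\gamma\to\infty$. Only finitely many such sequences matter in Appendix E, and for each of them the test variable is strictly positive at the stated time. It is therefore positive at the same time for all sufficiently large $\gamma$. This proves Theorem 3. ∎
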